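# The Information Lost by Graph-Based Quantization in Information Bottleneck Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The first phase transition of the Information Bottleneck and Information Distortion problems is governed by a weighted graph on the symbols being clustered. We determine how well a quantizer can be chosen from this graph, for $K$ equally likely symbols and a fixed number of classes. The loss of a method is the worst-case ratio of the optimal relevant information to the information that the method retains. The best method that sees only the graph has loss $\Theta(\sqrt{K/\ln K})$, even with randomization and unlimited computation. Given all derivatives of the cost function at the uniform quantizer up to order $r\ge2$, the best loss is $\Theta(\sqrt{b/\ln b})$, where $b=4+K/r^2$. Given the joint law of the likelihood ratios of every pair of symbols, and hence all pairwise $f$-divergences, the best loss is $K^{1/4+o(1)}$. Passing from pairs to tuples of any fixed size does not improve this exponent.

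**Keywords:** information distortion; normalized cut; bifurcations; moment matching; lower bounds

---

## 1. Introduction

This paper asks how far information-based clustering can be reduced to a problem about graphs. Gedeon, Parker and Dimitrov [1], building on [2], showed that the direction of the first bifurcation in annealing solves an Approximate Normalized Cut problem [3] for a graph $\mathcal H$ built from the data. They proposed this link as a way to bring the approximation techniques of graph theory into the study of information distortion.

Three questions arise. How good a quantizer can be extracted from $\mathcal H$? Since $\mathcal H$ encodes the Hessian of the cost function at the uniform quantizer, how much do higher derivatives add? Would a different graph, or a hypergraph, do better? For equally likely symbols and a fixed number of classes, we answer the first two questions up to constant factors. We answer the third up to logarithmic factors, for hyperedges of fixed size.

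The optimization problems are as follows. A joint distribution $p(x,y)$ is given, and a quantizer $q(t|y)$ maps the $K$ values of $Y$ to $N$ classes. The Information Distortion [4] and Information Bottleneck [5] methods maximize, respectively,

$$F_H(q)=H(T|Y)+\beta I(X;T),\qquad F_I(q)=-I(T;Y)+\beta I(X;T).\tag{1}$$

Annealing starts at the uniform quantizer $q_{1/N}$ and raises $\beta$. Its target as $\beta\to\infty$ is $I_N^*:=\max_q I(X;T)$, and we compare all methods with this value.

### 1.1. Outline of the Results

In Section 2 we define the optimal loss $\Gamma_r^{\rm mom}$ of methods that know the derivatives of (1) at $q_{1/N}$ up to order $r$. The case $r=2$ consists of the methods that know $\mathcal H$. We also define the optimal loss $\Gamma_r^{\rm mar}$ of methods that know the joint law of the likelihood ratios of every $r$ symbols. In both definitions $Y$ is uniform.

In Section 3 we show that the cut produced by the first bifurcation can lose a factor of order $K/\ln K$. We then prove that, for fixed $N$ and uniformly in $r\ge2$,

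$$\Gamma_r^{\rm mom}=\Theta\Big(\sqrt{b/\ln b}\Big),\qquad b=4+K/r^2.$$

Derivatives up to order about $\sqrt K$ are therefore necessary and sufficient for a bounded loss.

In Section 4 we prove that, for fixed $N$ and fixed $r\ge2$,

$$\Gamma_r^{\rm mar}=K^{1/4+o(1)}.$$

Earlier links between mutual information and cuts, such as those of Raj and Wiggins [6] and of Qiu, Makur and Zheng [7], rest on approximations that hold under fast mixing or weak dependence. The closest worst-case result we know is due to Chaudhuri and McGregor [8]. They use Hellinger distances to approximate the least *distortion* $I(X;Y)-I(X;T)$ within a logarithmic factor. Section 4 shows that no such guarantee exists for the information *retained*. Hardness results [9,10] limit efficient algorithms that see all of $p(x,y)$, whereas our lower bounds are unconditional and concern what the graph omits. To our knowledge, neither loss has been determined before.

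Several of our tools are borrowed. Moment matching through polynomial approximation is standard in estimation [11,12], and Megow, Stein and Verschae [13] use it to limit search strategies that know only moments. Chebyshev polynomials and a square-root threshold appear in approximate inclusion–exclusion [14]. Distributions with equal low-order marginals are studied in [15]. Lemma 4.3 is a variant of the randomized rounding in [16].

## 2. Mathematical Formulation

Throughout, $K\ge3$, $N\ge2$, $r\ge2$ and $\ell:=\ln K$. Information is measured in nats, and the symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

A *source* is a joint distribution with $X$ finite and $Y$ uniform on $[K]$. Its likelihood ratios are the random variables

$$L_y:=\frac{p(X|y)}{p(X)},\qquad \xi_y:=L_y-1,\qquad X\sim p(x).$$

They satisfy $\xi_y\ge-1$, $\mathbb E\xi_y=0$ and $\sum_y\xi_y=0$. Conversely, any finitely supported random vector with these properties defines a source, by $p(x,y)=\Pr(\xi=x)(1+x_y)/K$.

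For a nonnegative vector $f$, put $|f|=\sum_yf_y$ and $z_f=\langle f,\xi\rangle$. We identify sets with their indicator vectors. For $a>0$ and $z\ge-a$ let

$$\varphi_a(z):=(a+z)\ln(1+z/a)-z=z^2\int_0^1\frac{1-\tau}{a+\tau z}\,d\tau .\tag{2}$$

Define $\psi(f):=\mathbb E\,\varphi_{|f|}(z_f)$, with $\psi(0)=0$. If $q_t=q(t|\cdot)$, then $p(t)=|q_t|/K$ and $p(t|X)=(|q_t|+z_{q_t})/K$. Hence

$$K\,I(X;T)=\sum_{t=1}^N\psi(q_t).\tag{3}$$

The function $\psi$ is nonnegative, convex and homogeneous of degree one, so it is subadditive. Its maximum $\Psi$ on $[0,1]^K$ is attained at a set. The quantizer $(f,\mathbf 1-f,0,\dots,0)$ retains at least $\psi(f)/K$, and therefore

$$\Psi\le K I_N^*\le N\Psi.\tag{4}$$

When a method "outputs $f$", we mean that it outputs this quantizer.

### 2.1. Derivatives and Rules

The terms $H(T|Y)$ and $I(T;Y)$ in (1) do not depend on the source. At $q_{1/N}$, the first derivatives of $I(X;T)$ vanish, as do all derivatives that mix two classes. For $j\ge2$, differentiating (3) gives

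$$\frac{\partial^jI(X;T)}{\partial q(t|y_1)\cdots\partial q(t|y_j)}\bigg|_{q_{1/N}}=(-1)^j(j-2)!\,\frac{N^{j-1}}{K^j}\big(\mathbb E[L_{y_1}\cdots L_{y_j}]-1\big).$$

Knowing the derivatives of (1) at $q_{1/N}$ up to order $r$ is thus the same as knowing the moments of $L$ up to order $r$. The graph $\mathcal H$ of [1] has weights

$$\sum_x\frac{p(x,y)p(x,y')}{p(x)}=\frac{\mathbb E[L_yL_{y'}]}{K^2},$$

so it carries exactly the moments of order two.

A *rule* assigns to each source a random quantizer with $N$ classes. No computational restriction is imposed. The *loss* of a rule is the least $\Gamma$ such that $I_N^*\le\Gamma\cdot\mathbb E\,I(X;T)$ for every source on $K$ symbols. We consider two kinds of rule.

* A *moment rule of order $r$* depends only on the moments of $L$ of order at most $r$.
* A *marginal rule of order $r$* depends only on the laws of the tuples $(L_{y_1},\dots,L_{y_r})$.

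Let $\Gamma_r^{\rm mom}$ and $\Gamma_r^{\rm mar}$ be the infima of the loss over these two classes. Then $1\le\Gamma_r^{\rm mar}\le\Gamma_r^{\rm mom}$. A marginal rule of order two may use $\mathcal H$ together with the Kullback–Leibler, Jensen–Shannon, Hellinger and all other $f$-divergences between the distributions $p(\cdot|y)$.

### 2.2. Elementary Estimates

We compare $\varphi_a$ with the even convex function

$$h_a(z):=\frac{z^2}{a+|z|}\le\min(z^2/a,\,|z|).$$

Both functions decrease in $a$. For $k\ge1$ we have $h_a(kz)\le k^2h_a(z)$, so convexity gives

$$h_a(z_1+\dots+z_k)\le k\sum_ih_a(z_i).\tag{5}$$

The integral in (2) gives

$$\tfrac12h_a(z)\le\varphi_a(z)\le z^2/a.\tag{6}$$

For $z\ge0$, the bounds $2x/(2+x)\le\ln(1+x)\le x$ give

$$\tfrac12z\ln(1+z/a)\le\varphi_a(z)\le z\ln(1+z/a).\tag{7}$$

Every set $S$ satisfies $-|S|\le z_S\le K-|S|$. For nonempty $S$, (6) and (7) therefore imply

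$$\psi(S)\lesssim\ell\;\mathbb E\,h_{|S|}(z_S).\tag{8}$$

If $|A|\le K/2$, then $|A|+|z_A|\le K\le2|A^c|$, so (6) also implies

$$\mathbb E z_A^2/|A^c|\le4\psi(A).\tag{9}$$

**Lemma 2.1** *Suppose that a rule has the same output distribution on finitely many sources $p_\sigma$. Let $\bar p$ be the source whose law of $\xi$ is the average of their laws. Then the loss of the rule is at least $\min_\sigma\Psi(p_\sigma)/(N\Psi(\bar p))$.*

**Proof.** For a fixed quantizer, (3) is linear in the law of $\xi$. Its average over $\sigma$ is therefore at most $N\Psi(\bar p)$. So for some $\sigma$ the rule retains at most $N\Psi(\bar p)/K$ in expectation. Now apply (4). □

A *random union* of given sets includes each of them independently with probability $1/2$.

**Lemma 2.2** *Let $U$ be a random union of disjoint sets $S_1,\dots,S_j$ of total size at most $a$. Then $\sum_i\mathbb E\,h_a(z_{S_i})\le20\,\mathbb E\,h_a(z_U)$.*

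**Proof.** Fix $\xi$ and put $\sigma=\sum_i|z_{S_i}|$. If $\sigma\le4a$, then

$$\mathbb E_Uh_a(z_U)\ge\frac{\mathbb E_Uz_U^2}{5a}\ge\sum_i\frac{z_{S_i}^2}{20a}.$$

If $\sigma>4a$, we use that the negative parts of the $z_{S_i}$ sum to at most $a$. This gives $\mathbb E_Uz_U\ge(\sigma-2a)/2\ge\sigma/4$. By Jensen's inequality, $\mathbb E_Uh_a(z_U)\ge h_a(\sigma/4)\ge\sigma/8$. In both cases the claim follows from $h_a(z)\le\min(z^2/a,|z|)$. □

We write $\mathcal T_r$ for the Chebyshev polynomial of degree $r$.

**Lemma 2.3** *The following formulas hold for all polynomials $P$ of degree at most $r$.*

*(a) For each $b_0>1$ there are nodes $t_k\in[b_0,r^2b_0]$ and weights with $\sum|c_k|\le9$ such that $P(1)=\sum_kc_kP(t_k)$.*

*(b) There are rational nodes $\theta_k\in[0,1]$ and rational weights with $\sum|c_k|\le3r^2$ such that $P'(0)=\sum_kc_kP(\theta_k)$.*

**Proof.** Use Lagrange interpolation at the $r+1$ extreme points of $\mathcal T_r$, rescaled to the interval. In both cases the weights alternate in sign. Hence $\sum|c_k|$ is the absolute value of the functional applied to the rescaled $\mathcal T_r$.

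In (a) this is at most $\mathcal T_r\big(\frac{r^2+1}{r^2-1}\big)\le\big(\frac{r+1}{r-1}\big)^r\le9$. In (b) it equals $2r^2$. A small perturbation makes the nodes, and hence the weights, rational. □

## 3. The Loss of Moment Rules

Both examples in this section use the signed measures

$$\Lambda_t:=\frac{\delta_t}{t(1+t)}+\frac{\delta_{-1}}{1+t}-\frac{\delta_0}{t},\qquad t\ge1.$$

Each has mass $0$, first moment $0$ and second moment $1$. For $j\ge2$ its $j$th moment is $(t^{j-1}+(-1)^j)/(1+t)$, which is a polynomial in $t$ of degree $j-2$. On the other hand,

$$\int\varphi_1\,d\Lambda_t=\frac{\ln(1+t)}t.\tag{10}$$

Thus a rare large value of a likelihood ratio can contribute much variance and little information.

### 3.1. The Cut at the First Bifurcation

The bifurcating direction in [1] is the second eigenvector of $Q=(\mathbf 1\mathbf 1^{\mathsf T}+\mathbb E\xi\xi^{\mathsf T})/K$. Its signs define the Approximate Normalized Cut of $\mathcal H$.

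**Proposition 3.1** *For every $K$ there is a source on which this cut retains $I(X;T)\lesssim(\ln K/K)\,I_2^*$.*

**Proof.** Let $\eta=1/(K-1)$ and $a_i=e_i-\eta\sum_{y\ne i}e_y$. Choose $i\in\{1,2\}$ uniformly and put $\xi=\zeta a_i$. Here $\zeta$ has law $\delta_0+\Lambda_1$ if $i=1$, and law $\delta_0+2\Lambda_{K-1}$ if $i=2$. Then

$$\mathbb E\xi\xi^{\mathsf T}=\tfrac12a_1a_1^{\mathsf T}+a_2a_2^{\mathsf T},\qquad\langle a_1,a_2\rangle=-\eta\|a_1\|^2.$$

Let $c\in(0,\eta)$ solve $c+2\eta c^2=\eta$. Then $a_2-ca_1$ is an eigenvector with eigenvalue $(1+c\eta)\|a_1\|^2$. This exceeds half the trace, so it is the simple top eigenvalue. Coordinate $2$ of the eigenvector is positive and all others are negative. The cut therefore isolates symbol $2$.

By (6) and (10), $\psi(\{2\})\le\eta\ln K+\eta^2/2$. By (6) and (9), $\psi(\{2\}^c)\le4\psi(\{2\})$. However, $\psi(\{1\})\ge\frac12\ln2$. □

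### 3.2. Sources with Equal Derivatives

To defeat every moment rule, we hide one informative symbol among many symbols that have the same moments.

**Theorem 3.2** *With $b=4+K/r^2$, we have $\Gamma_r^{\rm mom}\gtrsim N^{-1}\sqrt{b/\ln b}$.*

**Proof.** Put $b_0=K/(2r^2)$. We may assume $b_0\ge4$, since otherwise the claim follows from $\Gamma_r^{\rm mom}\ge1$. Take $t_k\in[b_0,K/2]$ and $c_k=c_k^+-c_k^-$ from Lemma 2.3(a), and set

$$\nu_1=\delta_0+\frac1{10}\Big(\Lambda_1+\sum_kc_k^-\Lambda_{t_k}\Big),\qquad\nu_0=\delta_0+\frac1{10}\sum_kc_k^+\Lambda_{t_k}.$$

These are probability measures on $[-1,K/2]$ with mean zero. By Lemma 2.3(a), their moments agree up to order $r$.

Let $m=\lfloor\sqrt{b_0/\ln b_0}\rfloor$ and $A=[m]$. For $\sigma\in A$, define a source $p_\sigma$ as follows. Choose $i\in A$ uniformly. Draw $\zeta$ from $\nu_1$ if $i=\sigma$, and from $\nu_0$ otherwise. Put

$$\xi=\zeta\,\big(e_i-\mathbf 1_{A^c}/|A^c|\big).$$

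This is a source because $-1\le\zeta\le K/2\le|A^c|$. Its moments up to order $r$ do not depend on $\sigma$. By (10),

$$\Psi(p_\sigma)\ge\psi(\{\sigma\})\ge\frac{\ln2}{10m}.$$

In the averaged source, $\zeta$ is independent of $i$ and has law $\bar\nu=\frac1m\nu_1+(1-\frac1m)\nu_0$. Let $S\subset A$ have size $s\ge1$. We use $\int\varphi_s\,d\Lambda_1\le1/s$, and we bound the other terms by $\varphi_s\le\varphi_1$ and (10). This gives

$$\psi(S)=\frac sm\int\varphi_s\,d\bar\nu\le\frac1{10m}\Big(\frac1m+9m\,\frac{\ln(1+b_0)}{b_0}\Big)\lesssim\frac1{m^2}.$$

For $S\subset A^c$ we have $z_S=-|S|z_A/|A^c|$, so $\psi(S)\le4\psi(A)$ by (6) and (9). Subadditivity gives $\Psi(\bar p)\lesssim m^{-2}$. By Lemma 2.1 the loss is $\gtrsim m/N$. □

### 3.3. A Rule of Optimal Order

Moments cannot identify the informative symbols, but they can confine the difficulty to a small set.

**Lemma 3.3** *Let $b=4+K/r^2$, and let $m$ be an integer with $1\le m\le b/2$. The moments up to order $r$ determine a set $A$ of size $m$ and the law of a random set $U$ such that*

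$$\psi(S)\lesssim\frac{b}{m\ln(1+b/m)}\;\mathbb E\,\psi(U)\qquad\text{for all }S\subset A^c.$$

**Proof.** For a set $S$ of size $s$, put $a=2s+b$ and

$$v(S):=\mathbb E\,\frac{z_S^2}{a+z_S},\qquad w(S):=\mathbb E\,\varphi_a(z_S)\le\psi(S).$$

Since $z_S\ge-a/2$, we have $\mathbb E h_a(z_S)\le v(S)\le3\,\mathbb Eh_a(z_S)\le6w(S)$.

*Step 1: the moments determine $v$ and $w$ within a factor of $13$.* For $\tau\in[0,1]$, the variable $a+\tau z_S$ lies in $[a/2,a+K]\subset[a/2,3r^2a/2]$. Let $\lambda$ be the decreasing affine map of the latter interval onto $[-1,1]$. Then $\lambda(0)\ge1+2/(3r^2)$, and so

$$\mathcal T_{r-1}(\lambda(0))\ge1+\frac{2(r-1)^2}{3r^2}\ge\frac76.$$

Define a polynomial $P$ of degree $r-2$ by $xP(x)=1-\mathcal T_{r-1}(\lambda(x))/\mathcal T_{r-1}(\lambda(0))$. On the interval, $1/7\le xP(x)\le13/7$. The moments determine $\mathbb E[z_S^2P(a+\tau z_S)]$. Taking $\tau=1$ proves the claim for $v$, and (2) proves it for $w$.

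*Step 2: comparison with $\psi$.* We claim that for $s\ge1$,

$$\tfrac14\ln(1+b/s)\,v(S)\le\psi(S)\le25\,w(S)+2b\,\frac{v(S)}s.\tag{11}$$

For the left inequality with $z\ge0$, combine (7) with $\ln(1+z/s)\ge\min(1,z/a)\ln(1+a/s)$. For $-s\le z<0$, use

$$\varphi_s(z)\ge\frac{z^2}{2s}\ge\frac a{4s}\cdot\frac{z^2}{a+z}.$$

For the right inequality, note that $\varphi_s(z)\le z^2/s$, and that for $z\ge a$,

$$\varphi_s(z)-\varphi_a(z)=\int_s^a\Big(\frac zc-\ln\big(1+\tfrac zc\big)\Big)dc\le\frac as\,z.$$

Treating $z\le a$ and $z\ge a$ separately, we obtain $\varphi_s(z)\le\varphi_a(z)+\frac{2a}s\cdot\frac{z^2}{a+z}$. Now take expectations, and use $2a/s=4+2b/s$ and $v\le6w$.

*Step 3: a greedy choice.* Fix one reference source with the given moments, and let $v^*,w^*$ be its functions $v,w$. Choose $S_1,S_2,\dots$ in turn, so that $S_i$ maximizes $v^*(S)/|S|$ among nonempty sets disjoint from the earlier ones. Stop at the first $j$ for which the total size exceeds $m$. This happens because $m<K$.

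Let $\theta=v^*(S_j)/|S_j|$, and let $A$ be any set of size $m$ containing $S_1,\dots,S_{j-1}$. By Step 1, the true source satisfies

$$v(S_i)\gtrsim\theta|S_i|\quad(i\le j),\qquad v(S)\lesssim\theta|S|\quad(S\subset A^c).$$

We construct $U_1$ such that

$$\mathbb E\,\psi(U_1)\gtrsim\theta m\ln(1+b/m).\tag{12}$$

If $|S_j|\ge m$, take $U_1=S_j$. Then (12) follows from (11), since $s\ln(1+b/s)$ increases in $s$.

Otherwise $S_1,\dots,S_j$ have total size at most $2m\le b$, and we let $U_1$ be their random union. For sets of size at most $b$, the quantities $v(S)$ and $\mathbb Eh_b(z_S)$ are within a factor of $3$. Lemma 2.2 gives $\mathbb E\,v(U_1)\gtrsim\theta m$, and (11) again gives (12).

Finally, let $U_2$ maximize $w^*$, so that $w(S)\lesssim\psi(U_2)$ for every $S$. Let $U$ be $U_1$ or $U_2$ with equal probability. The lemma follows from (11), (12) and $m\ln(1+b/m)\le b$. □

**Theorem 3.4** *With $b=4+K/r^2$, we have $\Gamma_r^{\rm mom}\lesssim N\sqrt{b/\ln b}$.*

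**Proof.** Apply Lemma 3.3 with $m=\lfloor\sqrt{b/\ln b}\rfloor$. With equal probability, output $U$ or a uniformly chosen singleton of $A$. Call the output $f$. For every set $S$, subadditivity gives

$$\psi(S)\le\sum_{y\in A}\psi(\{y\})+\psi(S\setminus A)\lesssim\Big(m+\frac b{m\ln b}\Big)\mathbb E\,\psi(f).$$

Now use (4). □

**Corollary 3.5** *For uniform $Y$ and fixed $N$, the optimal loss of a rule that sees only $\mathcal H$ is $\Theta(\sqrt{K/\ln K})$.*

**Remark 3.6** The upper bound needs the assumption on $Y$. In the proof of Theorem 3.2, the symbols of $A^c$ have identical conditional distributions and can be merged into one. The merged sources have $m+1$ symbols, and the loss is still $\gtrsim m/N$. For arbitrary marginals and fixed $N$, the loss is thus at least linear in the number of symbols, for every order $r$.

## 4. The Loss of Marginal Rules

The sources of Theorem 3.2 do not deceive a marginal rule, because the law of $L_\sigma$ identifies $\sigma$. We now hide the information in a partition of many symbols.

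### 4.1. Sources with Equal Marginals

**Theorem 4.1** *For all $r\ge2$,*

$$\Gamma_r^{\rm mar}\gtrsim\frac{K^{1/4}}{N\,r^{9/4}\sqrt{\ln K}}.$$

**Proof.** Put

$$u=\Big\lfloor\sqrt{K/(8r)}\Big\rfloor,\qquad n=\Big\lfloor\frac{\sqrt{u/\ell}}{3r^2}\Big\rfloor.$$

If $n=0$, the claim follows from $\Gamma_r^{\rm mar}\ge1$. Otherwise it suffices to show that the loss is $\gtrsim n/N$. Let $\eta=3r^2n/u$, so that $u\eta^2\ell\le1$. Let $A$ be the union of $n$ disjoint *cells* $C_1,\dots,C_n$ of size $u$. Then $|A|\le K/2$. A *transversal* of $M\subset[n]$ is a set consisting of exactly one point from each $C_i$ with $i\in M$.

*Step 1: a hidden partition.* For $J\subset[n]$, let $\pi_J$ be the law of the following random set $Z\subset A$. Choose $J$ or its complement with equal probability, and take a uniform transversal of it. Call $M$ *unsplit* if it lies in $J$ or in its complement. For nonempty $U$,

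$$\pi_J(Z\supset U)=\begin{cases}\frac12u^{-|M|}&\text{if $U$ is a transversal of an unsplit set $M$,}\\0&\text{otherwise.}\end{cases}\tag{13}$$

*Step 2: masking the partition.* Take $\theta_k,c_k$ from Lemma 2.3(b). Let $B_{i,\theta}$ be the law of the subset of $C_i$ that contains each point independently with probability $\theta$. Put $D_i=\sum_kc_kB_{i,\theta_k}$. For $U\subset C_i$ with $|U|\le r$, the value $D_i(Z\supset U)=\sum_kc_k\theta_k^{|U|}$ is $1$ if $|U|=1$ and $0$ otherwise.

Let $D_M$ be the product of the $D_i$ over $i\in M$, viewed as a signed measure on subsets of $A$. Its total variation is at most $(3r^2)^{|M|}$. For $|U|\le r$, the value $D_M(Z\supset U)$ is $1$ if $U$ is a transversal of $M$ and $0$ otherwise. Write $D_M=D_M^+-D_M^-$ for the Jordan decomposition, and define the positive measure

$$\omega_J:=\sum_{\substack{2\le|M|\le r\\M\text{ unsplit}}}\tfrac12u^{-|M|}D_M^-+\sum_{\substack{2\le|M|\le r\\M\text{ split}}}\tfrac12u^{-|M|}D_M^+.$$

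By (13), for every $U$ with $|U|\le r$,

$$(\pi_J+\omega_J)(Z\supset U)=\mathbf 1_{\{U=\emptyset\}}+\frac{\mathbf 1_{\{|U|=1\}}}{2u}+\sum_{2\le|M|\le r}\tfrac12u^{-|M|}D_M^+(Z\supset U).\tag{14}$$

The right side does not depend on $J$.

The terms of $\omega_J$ with $|M|=j$ have total mass at most $\eta^j/(2\cdot j!)$, and they are supported on sets of size at most $ju$. Since $\eta\le1$,

$$\int d\omega_J\le\eta^2,\qquad\int|Z|\,d\omega_J\le u\eta^2.\tag{15}$$

Let $\mu_J$ be $\pi_J+\omega_J$ divided by its mass, which lies in $[1,2]$. By (14) and symmetry, $\alpha:=\mu_J(y\in Z)$ depends neither on $J$ nor on $y\in A$. Moreover, $\alpha\ge1/(4u)$.

*Step 3: the sources.* Draw $Z$ from $\mu_J$. Then draw a uniform subset $Z'\subset A^c$ of size $4u|Z|$. This is possible because $4u|Z|\le4ru^2\le K/2$. Define $p_J$ by

$$L_y=\frac{\mathbf 1_{\{y\in Z\}}}\alpha\quad(y\in A),\qquad L_y=\frac K{|A^c|}-\frac{\mathbf 1_{\{y\in Z'\}}}{4u\alpha}\quad(y\in A^c).$$

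These variables are nonnegative and sum to $K$. They have mean one on $A$, and hence by symmetry on $A^c$. So $p_J$ is a source.

For $U'\subset A^c$, the probability $\Pr(Z'\supset U'\mid Z)$ is a polynomial in $|Z|$ of degree $|U'|$. Hence $\Pr(Z\supset U,\,Z'\supset U')$ is the expectation of a polynomial of degree at most $|U|+|U'|$ in the indicators $\mathbf 1_{\{y\in Z\}}$. By (14), it does not depend on $J$ when $|U|+|U'|\le r$. By inclusion–exclusion, all the $p_J$ have the same marginals of order $r$.

*Step 4: each source has a good cut.* Let $S$ be the union of the cells on the larger side of the partition. With probability at least $1/4$, the set $Z$ misses $S$, and then $z_S=-|S|$. Since $\varphi_s(-s)=s$, we get $\Psi(p_J)\ge nu/8$.

*Step 5: the averaged source has none.* Average over all $J\subset[n]$. Under the average $\bar\pi$, each cell independently contributes either nothing or one uniform point, with equal probability.

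Let $S\subset A$ be nonempty, and put $V=|Z\cap S|$ and $c=|S|/(2u)$. The function $c'\mapsto\mathbb E[V\ln(V/c')-V+c']$ is minimized at $c'=\mathbb EV$, and its integrand is nonnegative. Hence

$$\psi(S)=\frac1\alpha\,\mathbb E\Big[V\ln\frac V{\mathbb EV}\Big]\le4u\int\varphi_c(V-c)\,d(\bar\pi+\bar\omega).$$

Under $\bar\pi$, the variable $V$ is a sum of independent indicators with total mean $c$. By (6), this part of the integral is at most $1$.

For the other part, $V/c\le2u\le K$ and $c\le u$ give $\varphi_c(V-c)\le|Z|\,\ell+u$. By (15), this part is at most $2u\eta^2\ell\le2$. Thus $\psi(S)\le12u$.

Now let $S\subset A^c$. Given $Z$, the variable $z_S$ has mean $-|S|z_A/|A^c|$. Its conditional variance is at most $|S|$, since $Z'$ is sampled without replacement and $4u\alpha\ge1$. By (6) and (9), $\psi(S)\le1+4\psi(A)\le49u$.

Subadditivity gives $\Psi(\bar p)\le61u$. By Lemma 2.1 the loss is at least $n/(488N)$. □

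**Remark 4.2** All probabilities in this construction are rational. We can therefore split the values of $X$ so that $X$ is uniform on an alphabet common to all $J$. Any $r$ given columns of the matrix $p_J(x,y)$ are then the same for all $J$, up to a permutation of the rows. So the lower bound holds for every similarity score of $r$ columns that is invariant under relabeling $X$, including Euclidean distance and cosine similarity.

### 4.2. A Rule That Uses Only Pairs

The matching rule truncates the likelihood ratios and rounds the leading eigenspace of their second moment matrix. We begin with the rounding step.

**Lemma 4.3** *Let $B\subset[K]$ with $|B|\le a$, and let $v_y$, $y\in B$, be Euclidean vectors of norm at most one. There is a random $f\in[0,1]^K$, whose law depends only on these vectors and $K$, such that for every source*

$$\mathbb E\,h_a\Big(\Big\|\sum_{y\in B}\xi_yv_y\Big\|\Big)\lesssim\ell\;\mathbb E\,\psi(f).$$

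**Proof.** Let $\gamma$ be a standard Gaussian vector and let $t=\sqrt{2\ln(20K)}$. With probability at least $0.9$, we have $|\langle\gamma,v_y\rangle|\le t$ for all $y\in B$. In that case let $f^+$ and $f^-$ be the positive and negative parts of $(\langle\gamma,v_y\rangle/t)_{y\in B}$, extended by zero. Otherwise let $f^\pm=0$. The two vectors have the same law, and we take $f=f^+$.

Fix $\xi$ and put $W=\|\sum\xi_yv_y\|$. A centered Gaussian is at least its standard deviation in absolute value with probability greater than $0.3$. So with probability at least $0.2$ we have $|z_{f^+}-z_{f^-}|\ge W/t$. On this event, (5) gives

$$h_a(W)\le2t^2\big(h_a(z_{f^+})+h_a(z_{f^-})\big).$$

Take expectations, and use (6) and $|f^\pm|\le a$. □

**Theorem 4.4** *For all $r\ge2$, we have $\Gamma_r^{\rm mar}\le\Gamma_2^{\rm mar}\lesssim NK^{1/4}(\ln K)^4$.*

**Proof.** By Theorem 3.4 we may assume that $K$ is large. Put $g=\lceil K^{1/4}\rceil$ and $R=g^2$. The rule runs one of six procedures, chosen uniformly. Each procedure depends only on the laws of pairs. Let $G$ be the expected value of $\psi$ at the output, so that each procedure has expected value at most $6G$. By (4), it suffices to show that $\Psi\lesssim g\ell^4G$.

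*Step 1: localization.* Apply Lemma 3.3 with $r=2$ and $m=g^3$. The first procedure outputs $U$. We obtain a set $A$ of size $g^3$ such that

$$\psi(S)\lesssim gG\qquad(S\subset A^c).\tag{16}$$

*Step 2: truncation.* Let

$$d_y:=\mathbb E\min(\xi_y^2,R|\xi_y|)\le2R\,\mathbb Eh_R(\xi_y).$$

Let $A_0$ consist of the $R$ elements of $A$ with the largest $d_y$, and let $A_1=A\setminus A_0$. Let $d$ be the average of $d_y$ over $A_0$, so that $d_y\le d$ on $A_1$. The second procedure outputs a uniformly random subset of $A_0$. Lemma 2.2 and (6) give $d\lesssim G$.

Write $\xi_y=\xi_y'+\xi_y''$, where $\xi_y'=\min(\xi_y,R)$, and put $\tau_y=\mathbb E\xi_y''$. Then $\xi''_y\ge0$, $\mathbb E(\xi_y')^2\le d_y$ and $\tau_y\le d_y/R$.

From now on fix $B\in\{A_0,A_1\}$ and restrict all vectors to $B$. We have

$$\|\tau\|_1\le\sqrt{|B|}\,\|\tau\|_2\le gd.\tag{17}$$

For $A_0$ this follows from $\|\tau\|_1\le d$ and $|A_0|=g^2$. For $A_1$ it follows from $\tau_y\le d/g^2$ and $|A_1|\le g^3$.

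*Step 3: the leading eigenspace.* Let $\Sigma=\mathbb E\,\xi'\xi'^{\mathsf T}$. Let $P$ be the orthogonal projection onto the span of its eigenvectors with eigenvalue greater than $gd$. If there are more than $g$ of these, keep only the top $g$. Then

$$\operatorname{tr}P\le g,\qquad P_{yy}\le g^2/|B|.$$

The second bound is trivial for $A_0$. For $A_1$ it follows from $gd\,P_{yy}\le\Sigma_{yy}\le d$. (If $d=0$, then $P=0$.)

Order $B$ by decreasing $P_{yy}$. For $j\ge0$, let $B_j$ consist of the elements in positions $2^j,\dots,2^{j+1}-1$. There are $O(\ell)$ nonempty blocks, and $|B_j|\le2^j$. For $y\in B_j$,

$$\|Pe_y\|^2=P_{yy}\le\kappa_j^2:=\min\big(g2^{-j},\,g^2/|B|\big).\tag{18}$$

Let $\xi_{(j)}$ be $\xi$ with the coordinates outside $B_j$ set to zero, and put $W_j=\|P\xi_{(j)}\|/\kappa_j$.

Each of the two choices of $B$ contributes two procedures. Both choose a block $B_j$ uniformly. One outputs $B_j$. The other applies Lemma 4.3 to the vectors $Pe_y/\kappa_j$, $y\in B_j$. Consequently,

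$$\sum_j\mathbb E\,h_{2^j}(z_{B_j})\lesssim\ell G,\qquad\sum_j\mathbb E\,h_{2^j}(W_j)\lesssim\ell^2G.\tag{19}$$

*Step 4: the remaining eigenvalues are small.* Let $\mu$ be the largest eigenvalue of $\Sigma$ on $\ker P$. We claim that

$$\mu\lesssim g\ell^3G.\tag{20}$$

If $P$ has rank less than $g$, then $\mu\le gd$ and the claim holds. Otherwise,

$$g\mu\le\operatorname{tr}(P\Sigma)=\mathbb E\|P\xi'\|^2\lesssim\ell\sum_j\mathbb E\|P\xi'_{(j)}\|^2.$$

Since $\xi_y\ge-1$, we have $\|\xi_{(j)}\|_1\le z_{B_j}+2\cdot2^j$. We distinguish two cases.

If $z_{B_j}>2^j$, then

$$\|P\xi'_{(j)}\|^2\le\|\xi'_{(j)}\|^2\le R\|\xi_{(j)}\|_1\le3Rz_{B_j}\le6g^2h_{2^j}(z_{B_j}).$$

If $z_{B_j}\le2^j$, then $W_j$ and $\|\xi''_{(j)}\|_1$ are both at most $\|\xi_{(j)}\|_1\le3\cdot2^j$. By (18),

$$\|P\xi'_{(j)}\|^2\le2\kappa_j^2\big(W_j^2+\|\xi''_{(j)}\|_1^2\big)\le8g\,h_{2^j}(W_j)+6g\,\|\xi''_{(j)}\|_1.$$

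Taking expectations and using (17) and (19), we get $g\mu\lesssim\ell\,(g^2\ell G+g\ell^2G+g^2d)$. This proves (20).

*Step 5: an arbitrary subset of $B$.* Let $S\subset B$ have size $s\ge1$. Put $v=\mathbf 1_S-P\mathbf 1_S$, so that $v\in\ker P$ and $\|v\|^2\le s$. Then

$$z_S=\langle\mathbf 1_S,P\xi\rangle+\langle v,\xi'\rangle+\langle v,\xi''\rangle.$$

The last two terms satisfy

$$\mathbb Eh_s(\langle v,\xi'\rangle)\le\frac{v^{\mathsf T}\Sigma v}s\le\mu,\qquad\mathbb Eh_s(\langle v,\xi''\rangle)\le\sum_y|v_y|\tau_y\le gd.$$

The first term is at most $\sum_j\sqrt s\,\kappa_jW_j$ in absolute value. By (18), $\kappa_j^{-2}\ge2^j/g$ and $\sqrt s\,\kappa_j\le g$. Hence

$$h_s(\sqrt s\,\kappa_jW_j)=\frac{W_j^2}{\kappa_j^{-2}+W_j/(\sqrt s\,\kappa_j)}\le g\,h_{2^j}(W_j).$$

By (5), (19) and (20), we obtain $\mathbb Eh_s(z_S)\lesssim g\ell^3G$. Then (8) gives $\psi(S)\lesssim g\ell^4G$.

Any subset of $[K]$ splits into its parts in $A_0$, $A_1$ and $A^c$. Subadditivity and (16) now give $\Psi\lesssim g\ell^4G$. □

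**Corollary 4.5** *For uniform $Y$, fixed $N$ and fixed $r\ge2$, we have $\Gamma_r^{\rm mar}=K^{1/4+o(1)}$.*

**Remark 4.6** The lower bounds also apply at large finite $\beta$. Both $F_I$ and $F_H-\ln N$ lie between $\beta I(X;T)-\ln N$ and $\beta I(X;T)$. The sources of Theorems 3.2 and 4.1 have $I_N^*\gtrsim K^{-3/2}$. So there is an absolute constant $C$ such that, for $\beta\ge CK^{3/2}\ln N$, the maximum of either function on these sources is at least $\beta I_N^*/2$. The fraction of this maximum that a rule attains is then at most twice the fraction of $I_N^*$ that it retains.

## 5. Conclusions

The graph of [1] determines where the uniform quantizer loses stability and in which direction. For equally likely symbols and a fixed number of classes, we have shown that in the worst case it determines a good quantizer only within a factor of order $\sqrt{K/\ln K}$. No fixed number of further derivatives changes this order.

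Other pairwise data do better. Using truncated likelihood ratios lowers the exponent from $1/2$ to $1/4$. No similarity score that is invariant under relabeling $X$ lowers it further, whether it compares pairs or tuples of any fixed size. In both constructions, rare values of $X$ with large likelihood ratios imitate informative structure while carrying little information.

These are worst-case multiplicative statements, and in our examples $I_N^*$ is polynomially small in $K$. They do not limit annealing itself, which consults $p(x,y)$ again after leaving $q_{1/N}$. The exact logarithmic factor in $\Gamma_r^{\rm mar}$, its dependence on growing $r$, and the dependence of both losses on growing $N$ remain open.
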